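# On the functional Weibull tail-coefficient: kernel estimation under weaker conditions and minimax rates for Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tail-coefficient of a Weibull-type response is estimated in the presence of a functional covariate. The kernel estimator of Gardes and Girard, once exactly normalized, is shown to be asymptotically Gaussian for every value of the second-order parameter. For Lipschitz models, the smoothing condition is weakened by a factor $\log(1/\alpha_n)$, where $\alpha_n$ is the order of the quantiles used.

We then consider a Gaussian covariate with eigenvalues of order $j^{-2b}$, $b>1/2$, and bounded Lipschitz models whose second-order term is dominated by a regularly varying function $a$. The minimax integrated risk is of exact order $a(\log n)+(\log n)^{-b-1/2}$. It is equivalent to $a(\log n)$ when the second term is negligible. That term is $\log n$ times smaller than the small ball lower bound which holds at any prescribed point. The rate is attained by a sieve estimator, of theoretical interest only, which uses neither $a$ nor the parameters of the Gaussian law.

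**Keywords** – Conditional Weibull tail-coefficient, extreme quantiles, functional data, minimax rate.

**AMS Subject classifications** – 62G32, 62G05, 62G20, 62E20.

## 1 Introduction

A distribution is of Weibull type when its quantile of order $1-e^{-u}$ is a regularly varying function of $u$ with index $\theta>0$. The normal, gamma and logistic laws are examples, and $\theta$ is called the Weibull tail-coefficient. Estimators of $\theta$ built on the largest observations are studied in [13, 15], bias reduction in [11] and efficiency bounds in [3].

When a covariate $X$ is observed together with the response $Y$, the coefficient becomes a function $\theta(x)$. For finite dimensional covariates, kernel methods are developed in [9, 10, 16], censoring is considered in [23] and a linear model in [18]. The functional case was treated by Gardes and Girard [14], whose theorem is the closest result to ours.

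Their estimator combines kernel estimators of conditional quantiles of order about $\alpha_n\to0$, with bandwidth $h_n$. It is asymptotically Gaussian at the rate $\sqrt{k_n}$, where $k_n=n\alpha_n\mathbb P(d(x,X)\le h_n)$, under two restrictions. First, $\sqrt{k_n}$ must be negligible with respect to $\log(1/\alpha_n)$. Second, the conditional survival function must be almost constant, in relative terms, over the smoothing ball. In a Lipschitz model, this is obtained from
$$\sqrt{k_n}\,h_n\log(1/\alpha_n)\log\log(1/\alpha_n)\to0. \tag{1}$$
For a Brownian covariate, $h_n$ cannot be of smaller order than $(\log n)^{-1/2}$, and these conditions never give a rate better than $(\log n)^{-1/4}$.

We improve this theorem in two steps. Theorem 1 and its corollary remove the first restriction and delete the factor $\log(1/\alpha_n)$ from (1). Theorems 2 and 3 go beyond local averaging, and determine the minimax integrated risk over bounded Lipschitz models for Gaussian covariates with polynomially decaying eigenvalues. Take, for instance, a Brownian covariate and a second-order term of order $1/u$. Up to powers of $\log\log n$, the error at almost every curve drops from $(\log n)^{-1/4}$ to $(\log n)^{-1/2}$, and then to $(\log n)^{-1}$.

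Related phenomena are known for mean regression. Small ball probabilities bound the risk at a fixed point from below [21]. The $L^2$ approximation of Lipschitz functionals by Hermite polynomials is studied in [1, 5], and minimax integrated risks in [2, 20]. We claim no novelty for the regression problem. The difficulty here is that the information on $\theta$ lies in quantiles of order $n^{-c}$. Underestimating such a quantile on a small set of curves inflates the number of exceedances exponentially, so that $L^2$ approximation is not sufficient.

Section 2 contains the estimators and their properties in a general semi-metric space. Gaussian covariates are the subject of Section 3. All proofs are collected in Section 4.

## 2 Main results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in E\times\mathbb R$, where $(E,d)$ is a semi-metric space. The law of $X$ is denoted by $\mu$, and $\varphi_x(h)=\mu(B(x,h))$ is the probability of the closed ball. The conditional survival function $\bar F(\cdot|x)$ is continuous, and strictly decreasing where it lies in $(0,1)$. Its inverse is $q(\cdot|x)$, and $H=-\log\bar F$. As in [14], the model is the Karamata representation
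$$G(u|x):=\log q(e^{-u}|x)=\log c(x)+\int_1^u s(w|x)\frac{dw}{w},\qquad s(u|x)=\theta(x)+\varepsilon(u|x), \tag{2}$$
for $u\ge1$. Here $\theta(x)>0$, $c(x)>0$, and $\varepsilon(\cdot|x)$ is continuous and tends to $0$ at infinity.

### 2.1 Asymptotic normality of the kernel estimator

Fix $x\in E$. Let $K$ vanish outside $[0,1]$ and satisfy $0<C_1\le K\le C_2$ on $[0,1]$. Set $K_i=K(d(x,X_i)/h_n)$ and, following [12, 14],
$$\hat{\bar F}_n(y|x)=\frac{\sum_iK_i\mathbb I\{Y_i>y\}}{\sum_iK_i},\qquad \hat q_n(\alpha|x)=\inf\{y:\hat{\bar F}_n(y|x)\le\alpha\}.$$
Given $0<\tau_J<\dots<\tau_1\le1$, write $v_j=\log(1/\tau_j)$, $v=(v_1,\dots,v_J)^t$, $y_n=\log(1/\alpha_n)$ and $k_n=n\alpha_n\varphi_x(h_n)$. We consider
$$\hat\theta_n(x)=\frac{\phi\big(\log\hat q_n(\tau_1\alpha_n|x),\dots,\log\hat q_n(\tau_J\alpha_n|x)\big)}{\phi\big(\log(y_n+v_1),\dots,\log(y_n+v_J)\big)}. \tag{3}$$
In [14], the denominator is replaced by its first order approximation $\phi(v)/y_n$. The exact normalization is borrowed from the unconditional case [13, 15]. Two standard assumptions are needed.

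**(C.1)** $\phi$ is continuously differentiable near $v$, $\phi(v)\ne0$, and $\phi(\lambda z+\lambda'(1,\dots,1)^t)=\lambda\phi(z)$ for all $\lambda>0$, $\lambda'\in\mathbb R$ and $z\in\mathbb R^J$.

**(C.2)** $|\varepsilon(\cdot|x)|$ is regularly varying with index $\rho(x)\le0$.

The effect of the covariate is measured by the function $r$ defined by
$$\bar F(q(e^{-u}|x)|x')=\exp(-u-r(u,x')).$$
Only the increments of $r$ have to be small. The function itself may diverge.

**(C.3)** There are $\kappa>0$ and $\omega_n,\omega_n'\ge0$ with $\sqrt{k_n}(\omega_n/y_n+\omega_n')\to0$ such that, for $n$ large,
$$|r(u,x')|\le\omega_n,\qquad |r(u,x')-r(u',x')|\le\omega_n'$$
for all $x'\in B(x,h_n)$ and all $u,u'\in I_n:=[y_n-\omega_n-\kappa,\ y_n+v_J+\omega_n+\kappa]$ with $|u-u'|\le v_J+\kappa$.

Let $z_n$ solve $\mathbb E(K_1\mathbb I\{Y_1>z_n\})=\alpha_n\mathbb E(K_1)$, and put
$$\Lambda_n^2=\frac{\mathbb E(K_1^2\mathbb I\{Y_1>z_n\})}{n\,\{\mathbb E(K_1\mathbb I\{Y_1>z_n\})\}^2}.$$
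Then $C_1/C_2\le k_n\Lambda_n^2\le C_2/C_1$. In particular, $\Lambda_n=k_n^{-1/2}$ for the uniform kernel.

**Theorem 1.** *Suppose that (2) holds at the point $x$, and assume **(C.1)**–**(C.3)**. If $\alpha_n\to0$, $k_n\to\infty$ and $\sqrt{k_n}\,\varepsilon(y_n|x)=O(1)$, then*
$$\Lambda_n^{-1}\big(\hat\theta_n(x)-\theta(x)-\varepsilon(y_n|x)\big)\xrightarrow{d}\mathcal N\big(0,\theta^2(x)V_\phi\big),$$
*where $V_\phi=\nabla\phi(v)^t\,\Sigma\,\nabla\phi(v)/\phi^2(v)$ and $\Sigma_{j,j'}=1/\tau_{j\wedge j'}$.*

This result contains Theorem 1 of [14], the asymptotic bias being the limit of $\Lambda_n^{-1}\varepsilon(y_n|x)$. Indeed, condition (12) of that paper amounts to $\sqrt{k_n}=o(y_n)$ together with $\sqrt{k_n}\sup|r|\to0$ on a fixed neighbourhood of $[y_n,y_n+v_J]$. It gives (C.3) with $\omega_n=\sup|r|$ and $\omega_n'=2\omega_n$. It also makes $\Lambda_n$ equivalent to the normalization used there, and the two estimators differ by a factor $1+O(1/y_n)$.

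The gain is explicit under the following local form of the Lipschitz assumption of [14].

**(C.4)** $|\log c(x')-\log c(x)|+|s(u|x')-s(u|x)|\le L\,d(x,x')$ for some $L$, all $u\ge1$ and all $x'$ near $x$.

**Corollary 1.** *Under (2), **(C.1)**, **(C.2)** and **(C.4)**, the conclusion of Theorem 1 holds as soon as $\alpha_n\to0$, $k_n\to\infty$, $\sqrt{k_n}\,\varepsilon(y_n|x)=O(1)$ and*
$$\sqrt{k_n}\,h_n\log\log(1/\alpha_n)\to0.$$

Suppose, for example, that $\varphi_x(h_n)\ge n^{-1/2}$. Choose any $k_n\to\infty$ such that
$$\sqrt{k_n}=O\big(1/|\varepsilon(\log n|x)|\big),\qquad \sqrt{k_n}=o\big(1/(h_n\log\log n)\big), \tag{4}$$
and take $\alpha_n=k_n/(n\varphi_x(h_n))$. Then $y_n\asymp\log n$ and the corollary applies, whatever the value of $\rho(x)$.

### 2.2 A sieve estimator

We now estimate the whole function $\theta$, the error being measured by $\|w\|_1=\int|w|\,d\mu$. Fix $M\ge2$. Fix also a continuous, positive and non-increasing function $a$ which tends to $0$ and is regularly varying with index $\rho\le0$. The class $\mathcal P_\mu$ consists of the laws of $(X,Y)$ such that $X\sim\mu$, (2) holds, and:

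**(C.5)** For all $u\ge1$, the functions $\log c$ and $s(u|\cdot)$ are $M$-Lipschitz on $E$, and
$$|\log c|\le M,\qquad 1/M\le s(u|\cdot)\le M,\qquad |\varepsilon(u|\cdot)|\le a(u).$$

Let $\mathcal L$ be the set of 1-Lipschitz functions from $E$ to $[-1,1]$. Introduce the convex function $\Psi(z)=z^2\exp(z_+)$ and the gauge
$$[w]_\mu=\inf\Big\{\lambda>0:\int\Psi(w/\lambda)\,d\mu\le1\Big\}.$$
This gauge is positively homogeneous and subadditive, and it dominates the $L^2(\mu)$ norm. It is not symmetric. A sieve is a finite set $\mathcal F\subset\mathcal L$, and its radius is
$$\operatorname{rad}(\mathcal F,\mu)=\sup_{g\in\mathcal L}\ \min_{f\in\mathcal F}\ [g-f]_\mu .$$

Fix $\eta\in(0,1/4)$ and set
$$t_1=(1-4\eta)\log n,\quad t_2=(1-3\eta)\log n,\quad \beta_j=e^{-t_j},\quad \gamma=\log(t_2/t_1),\quad M_n=M(1+\log t_2).$$
Write $W=\log Y$, with $W=-\infty$ if $Y\le0$. The sample is cut into three blocks of size $N=\lfloor n/3\rfloor$. Block 0 is kept for choosing the sieve in Section 3. The averages over blocks 1 and 2 are denoted by $\mathbb P_1$ and $\mathbb P_2$. Given a sieve $\mathcal F$, the estimator is built in three steps, ties being broken in a fixed order.

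1. For $j=1,2$, let $\hat g_j$ minimize over $f\in M_n\mathcal F$ the quantile regression criterion [19]
$$\mathbb P_1\{\beta_jf(X)+(W-f(X))_+\}.$$
Let $\tilde\theta$ be $(\hat g_2-\hat g_1)/\gamma$ truncated to $[0,M]$.

2. Form the pseudo-response $U=(U_2-U_1)/\gamma$ from the one-step corrections
$$U_j=\hat g_j(X)+\frac{\tilde\theta(X)}{t_j}\left(\frac{\mathbb I\{W>\hat g_j(X)\}}{\beta_j}-1\right).$$

3. Let $\hat\theta_n^\star$ minimize over $f\in M\mathcal F$ the minimum distance criterion, of the type introduced by Yatracos [24],
$$T(f)=\max_{f',f''\in\mathcal F}\big|\mathbb P_2\{\operatorname{sign}(f'-f'')(X)\,(U-f(X))\}\big|.$$

The target of this procedure is $\theta_n=\{G(t_2|\cdot)-G(t_1|\cdot)\}/\gamma$. It is an average of the functions $s(u|\cdot)$ over $u\in[t_1,t_2]$. Hence
$$\theta_n\in M\mathcal L,\qquad |\theta_n-\theta|\le a(t_1). \tag{5}$$

**Theorem 2.** *There are $C$ and $n_0$, depending only on $(M,a,\eta)$, with the following property. Let $n\ge n_0$, let $\mu$ be any law on $E$, and let $\mathcal F$ be a sieve such that $\log|\mathcal F|\le n^{2\eta}$ and $\operatorname{rad}(\mathcal F,\mu)\le\delta$, where*
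$$n^{-\eta/4}\le\delta\le(\log n)^{-1}(\log\log n)^{-2}.$$
*Then*
$$\sup_{\mathcal P_\mu}\ \mathbb E\|\hat\theta_n^\star-\theta_n\|_1\le C\left(\delta+\frac{a(\log n)}{\log n}\right).$$

No small ball probability is involved. The log-quantiles have Lipschitz constants of order $\log\log n$, and Steps 2 and 3 serve to keep this factor out of the bound. Suitable sieves can be deduced from an approximation property in $L^2(\mu)$ alone.

**Proposition 1.** *Let $\delta\in(0,1]$. Suppose that a subspace $V\subset L^2(\mu)$ of dimension at most $D$ satisfies, for every bounded Lipschitz function $w$,*
$$\operatorname{dist}_{L^2(\mu)}(w,V)\le\delta\,\operatorname{Lip}(w)\,\mu(w\ne0)^{1/2}. \tag{6}$$
*Then there is a sieve with $\log|\mathcal F|\le(D/\delta)\log(5/\delta)$ and $\operatorname{rad}(\mathcal F,\mu)\le100\,\delta$.*

## 3 Example: Gaussian covariates

In this section, $E$ is a separable Hilbert space and $\mu$ is Gaussian. Its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ such that
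$$\lambda_j\asymp j^{-2b}\quad\text{for some }b>1/2. \tag{7}$$
Brownian motion in $L^2[0,1]$ corresponds to $b=1$.

The sieve can be selected without knowing $\mu$. For two Gaussian laws with means $m,m'$ and covariances $\Gamma,\Gamma'$, let
$$\mathcal W^2=\|m-m'\|^2+\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{HS}^2.$$
The set of Gaussian laws is separable for the metric $\mathcal W$, and we fix a dense sequence $(\nu_i)$. For each $i$, fix a sieve $\mathcal F_{n,i}$ with $\log|\mathcal F_{n,i}|\le n^{2\eta}$ whose radius for $\nu_i$ is within $1/n$ of the infimum over such sieves.

Let $\hat\mu$ be the Gaussian law having the empirical mean and covariance of block 0. Let $\hat\imath$ be the first $i$ with $\mathcal W(\nu_i,\hat\mu)\le1/n$. From now on, $\hat\theta_n^\star$ is computed with $\mathcal F_{n,\hat\imath}$. It depends only on the data, $M$ and $\eta$.

Define the integrated and pointwise minimax risks
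$$R_n=\inf_{\hat\theta}\sup_{\mathcal P_\mu}\mathbb E\|\hat\theta-\theta\|_1,\qquad R_n(x)=\inf_{\hat\theta}\sup_{\mathcal P_\mu}\mathbb E|\hat\theta(x)-\theta(x)|.$$
The estimators in these infima are allowed to use $\mu$, $M$ and $a$.

**Theorem 3.** *Let $\mu$ be Gaussian and satisfy (7).*

*(i) For each $\eta\in(0,1/4)$,*
$$\sup_{\mathcal P_\mu}\mathbb E\|\hat\theta_n^\star-\theta\|_1\le\big\{(1-4\eta)^\rho+o(1)\big\}\,a(\log n)+O\big((\log n)^{-b-1/2}\big).$$

*(ii) The integrated minimax risk satisfies*
$$R_n\asymp a(\log n)+(\log n)^{-b-1/2}.$$
*Moreover, $R_n\sim a(\log n)$ whenever $(\log n)^{-b-1/2}=o(a(\log n))$, in particular if $\rho>-b-1/2$.*

*(iii) There is $c>0$ such that, for $n$ large and every $x\in E$,*
$$R_n(x)\ge c\,\{a(\log n)+(\log n)^{-b+1/2}\}.$$

The lower bound $R_n\ge(1-o(1))\,a(\log n)$ is obtained from laws under which $Y$ is independent of $X$. Thus, for $\rho>-b-1/2$, the functional covariate affects neither the rate nor the constant. For every $b>1/2$, this range includes the value $\rho=-1$ of normal and gamma tails.

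Parts (ii) and (iii) are compatible because the least favourable law in (iii) depends on $x$. For a fixed law, the faster rate holds at almost every curve, up to an iterated logarithm.

**Corollary 2.** *Let $\mu$ be Gaussian and satisfy (7), and fix a law in $\mathcal P_\mu$. Put $n_i=\lceil\exp(2^i)\rceil$ and $\bar\theta_n=\hat\theta^\star_{n_i}$ for $n_i\le n<n_{i+1}$. Then, for $\mu$-almost every $x$, almost surely,*
$$\bar\theta_n(x)-\theta(x)=O\big(a(\log n)+(\log\log n)^2(\log n)^{-b-1/2}\big).$$

Let us compare the three methods when $|\varepsilon(u|x)|\asymp a(u)=u^\rho$ with $\rho<0$. By Lemma 3 below, at almost every $x$ the bandwidth in (4) can be taken of order $(\log n)^{1/2-b}$, and no smaller order is compatible with $k_n\to\infty$. The conditions of [14] are then (1), $\sqrt{k_n}=o(y_n)$ and $\sqrt{k_n}\,y_n^\rho=O(1)$, with $y_n\le\log n$ eventually. Optimizing over $y_n$ gives the first row of Table 1.

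| | General exponent | $b=1,\ \rho=-1/2$ | $b=1,\ \rho=-1$ | $b=1,\ \rho=-2$ |
|---|---|---|---|---|
| [14], with (1) | $\min\{\rho_1,\ (b-\frac12)\rho_1/(1+\rho_1)\}$ | 1/6 | 1/4 | 1/4 |
| Corollary 1 | $\min\{-\rho,\ b-\frac12\}$ | 1/2 | 1/2 | 1/2 |
| Theorem 3, Corollary 2 | $\min\{-\rho,\ b+\frac12\}$ | 1/2 | 1 | 3/2 |

Table 1: Power of $1/\log n$ in the error, up to powers of $\log\log n$. Here $\rho_1=\min(1,-\rho)$.

By Theorem 3, the second row cannot be improved uniformly over $\mathcal P_\mu$ at a prescribed point, and the third row cannot be improved in integrated risk. Note that $\hat\theta_n^\star$ is not computable in practice and that no limit law is claimed for it. The constant in $R_n$ is not identified when the covariate term matters.

## 4 Proofs

Below, $C$ denotes a positive constant which may change from line to line. We use Bernstein's inequality ([7], Chapter 2) in the following form. Consider $N$ independent copies of a variable bounded by $A$ with second moment at most $\sigma^2$. With probability at least $1-2e^{-\tau}$, their average differs from its mean by at most $\sqrt{2\sigma^2\tau/N}+A\tau/N$. The expected maximum of $p$ such deviations is at most $C\{\sqrt{\sigma^2\log(2p)/N}+A\log(2p)/N\}$.

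### 4.1 Preliminary results

The first lemma centres the kernel quantiles at the quantile $z_n$ of the local mixture, instead of $q(\alpha_n|x)$. Their common shift may be large, but it will cancel in (3).

**Lemma 1.** *Assume **(C.3)**, $\alpha_n\to0$ and $k_n\to\infty$. Let $u_n=H(z_n|x)$ and $\hat u_j=H(\hat q_n(\tau_j\alpha_n|x)|x)$. Then $|u_n-y_n|\le\omega_n$ and*
$$\xi_n:=\{\Lambda_n^{-1}(\hat u_j-u_n-v_j)\}_{j=1,\dots,J}\xrightarrow{d}\mathcal N(0,\Sigma).$$

**Proof of Lemma 1.** For $p=1,2$, let
$$m_p(u)=\mathbb E\big(K_1^p\,\mathbb I\{H(Y_1|x)>u\}\big)=\mathbb E\big(K_1^pe^{-u-r(u,X_1)}\big).$$
By (C.3), $m_1(y_n-\omega_n)\ge\alpha_n\mathbb E K_1\ge m_1(y_n+\omega_n)$. Since $m_1(u_n)=\alpha_n\mathbb EK_1$, the first claim follows. Using (C.3) again,
$$m_p(u_n+w)=m_p(u_n)\,e^{-w}(1+O(\omega_n')) \tag{8}$$
uniformly in $w\in[-\kappa,v_J+\kappa]$. Note also that $m_p(u_n)\asymp\alpha_n\varphi_x(h_n)$ and $\Lambda_n^2=m_2(u_n)/(nm_1^2(u_n))$.

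Fix $z\in\mathbb R^J$, set $u_{n,j}=u_n+v_j+\Lambda_nz_j$, and define
$$T_{n,j}=\frac{1}{n\Lambda_n\tau_jm_1(u_n)}\sum_{i=1}^nK_i\big(\mathbb I\{H(Y_i|x)>u_{n,j}\}-\tau_j\alpha_n\big).$$
The event $\sum_iK_i>0$ has probability tending to one. On this event, $\xi_{n,j}\le z_j$ if and only if $T_{n,j}\le0$. By (8) and $\omega_n'=o(\Lambda_n)$,
$$\mathbb ET_{n,j}=\Lambda_n^{-1}\{e^{-\Lambda_nz_j}(1+O(\omega_n'))-1\}\to-z_j.$$
Similarly,
$$\operatorname{cov}(T_{n,j},T_{n,j'})=\frac{m_2(u_{n,j}\vee u_{n,j'})+O(\alpha_n^2\varphi_x(h_n))}{\tau_j\tau_{j'}\,m_2(u_n)}\to\frac{\tau_{j\vee j'}}{\tau_j\tau_{j'}}=\Sigma_{j,j'}.$$
Each summand of $T_{n,j}$ is bounded by $Ck_n^{-1/2}$. The Lindeberg theorem thus gives $T_n\xrightarrow{d}\mathcal N(-z,\Sigma)$. Since $\Sigma$ is nonsingular, $\mathbb P(\xi_n\le z)$ converges to the distribution function of $\mathcal N(0,\Sigma)$ at $z$. ∎

The next lemma describes the quantile loss at an extreme level. For a law in $\mathcal P_\mu$, define
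$$S_t(z|x)=e^t\,\mathbb P(W>G(t|x)+z\,|\,X=x),\qquad \mathcal E_t(z|x)=\int_0^z(1-S_t(w|x))\,dw\ge0.$$

**Lemma 2.** *There is $C$, depending only on $M$, such that for all $t\ge e^M$, $x\in E$, $z\in\mathbb R$ and $\vartheta\in[0,M]$:*

*(i) $C^{-1}\min(tz^2,|z|)\le\mathcal E_t(z|x)\le\Psi(-Mtz)/(Mt)$;*

*(ii) $S_t(z|x)\le C\{1+t\,\mathcal E_t(z|x)\}$;*

*(iii) $\big|z+\vartheta\{S_t(z|x)-1\}/t\big|\le C\big\{\mathcal E_t(z|x)+\big(|\vartheta-\theta(x)|+a(t/2)\big)/t\big\}$.*

**Proof of Lemma 2.** We drop $t$ and $x$ from the notation. Put $\chi(z)=t-\log S(z)$, so that $\chi(0)=t$. Put also $z_0=G(1|x)-G(t|x)$, so that $z_0\le-(\log t)/M\le-1$. On $[z_0,\infty)$, the function $\chi$ is the inverse of $G(\cdot|x)-G(t|x)$, and hence $(\log\chi)'\in[1/M,M]$. On $(-\infty,z_0]$, one has $0\le\chi\le1$.

(i) For $w\ge0$, it follows that
$$tw/M\le\chi(w)-t\le t(e^{Mw}-1),\qquad t-\chi(-w)\le Mtw.$$
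The last bound is trivial when $-w<z_0$, because then $Mtw\ge t$. For $w\in[0,1]$, one also has $t-\chi(-w)\ge t(1-e^{-w/M})\ge tw/(2M)$. Since $S$ is monotone and $1-S\le1$, we obtain for all $w\ge0$
$$1-S(w)\le2Mtw,\qquad S(-w)-1\le Mtw\,e^{Mtw},\qquad |S(\pm w)-1|\ge C^{-1}\min(tw,1).$$
Integrating these inequalities gives (i).

(ii) If $z\ge-1/t$, then $S(z)\le e^M$. Otherwise, $\mathcal E(z)\ge\{S(z+1/t)-1\}/t$. Moreover $S(z)\le e^{M+1}S(z+1/t)$, because $\chi'\le Mt$ on $[z_0,0]$ and $\chi$ varies by at most $1$ on $(-\infty,z_0]$.

(iii) If $|z|>1/t$, then $1/t\le|z|\le C\mathcal E(z)$ by (i), and the claim follows from (ii).

If $|z|\le1/t$, then $\chi(z)\ge te^{-M/t}\ge t/2$. By (2), $z=\bar s\log(\chi(z)/t)$ for some $\bar s\in[1/M,M]$ with $|\bar s-\theta(x)|\le a(t/2)$. Hence
$$S(z)-1=\exp\{-t(e^{z/\bar s}-1)\}-1=-tz/\bar s+O(t^2z^2).$$
The left-hand side of (iii) is therefore at most $M|z|\,|\bar s-\vartheta|+Ctz^2$. Finally, $tz^2\le C\mathcal E(z)$ by (i). ∎

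We turn to Gaussian measures. Let $m$ be the mean of $\mu$, let $(e_j)$ be the eigenvectors of $\Gamma$, and set $\xi_j(x)=\langle x-m,e_j\rangle/\sqrt{\lambda_j}$ and $\xi^{(p)}=(\xi_1,\dots,\xi_p)$. The following facts are standard in substance, see [1] for the Hermite approximation. Short proofs are included in the form needed here.

**Lemma 3.** *Let $\mu$ be Gaussian and satisfy (7).*

*(i) For each $R\ge1$, property (6) holds with $\delta=R^{-1/2}$ and $\log D\le CR^{1/(2b+1)}$.*

*(ii) For all $p\ge1$ and $z\in\mathbb R^p$, $\mathbb P(|\xi^{(p)}(X)-z|\le\sqrt p/5)\le e^{-p}$. In particular, $\varphi_x(\sqrt{p\lambda_p}/5)\le e^{-p}$ for all $x$.*

*(iii) For $\mu$-almost every $x$, there is $C_x$ such that $\varphi_x(C_xp^{1/2-b})\ge e^{-C_xp}$ for all $p\ge1$.*

**Proof of Lemma 3.** (i) Expand a bounded Lipschitz function $w$ in the orthonormal basis of products of Hermite polynomials of the $\xi_j$. Denote its coefficients by $w_\nu$, where $\nu$ is the multi-index of degrees.

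Apply Rademacher's theorem in the first $p$ coordinates, the others being fixed. The gradient in these coordinates exists almost everywhere, has norm at most $\operatorname{Lip}(w)$, and vanishes almost everywhere on $\{w=0\}$. Gaussian integration by parts then yields
$$\sum_\nu w_\nu^2\sum_{j\le p}\frac{\nu_j}{\lambda_j}=\int\sum_{j\le p}(\partial_{e_j}w)^2\,d\mu\le\operatorname{Lip}(w)^2\mu(w\ne0).$$
Letting $p\to\infty$, we get (6) for the span $V$ of the basis functions with $\sum_j\nu_j/\lambda_j\le R$. For any $\sigma>0$, comparison of a sum with an integral gives
$$\log\dim V\le\sigma R-\sum_j\log(1-e^{-\sigma/\lambda_j})\le\sigma R+C\sigma^{-1/(2b)}.$$
It remains to take $\sigma=R^{-2b/(2b+1)}$.

(ii) The density of $\xi^{(p)}(X)$ is at most $(2\pi)^{-p/2}$, and the unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. The probability is thus at most $(\sqrt e/5)^p\le e^{-p}$. The second claim follows from
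$$|\xi^{(p)}(x)-\xi^{(p)}(x')|\le\|x-x'\|/\sqrt{\lambda_p}. \tag{9}$$

(iii) For almost every $x$, the law of large numbers gives $\sum_{j\le p}\xi_j^2(x)=O(p)$. Summing over dyadic blocks, $\sum_{j>p}\lambda_j\xi_j^2(x)=O(p^{1-2b})$. By Markov's inequality, the coordinates $j>p$ contribute $O(p^{1-2b})$ to $\|X-x\|^2$ with probability at least $1/2$.

Independently, the event that $|\xi_j(X)-\xi_j(x)|\le\sqrt{\lambda_p/\lambda_j}$ for all $j\le p$ has probability at least
$$\prod_{j\le p}C^{-1}(j/p)^be^{-\xi_j^2(x)}\ge e^{-O(p)}.$$
On this event, the first $p$ coordinates contribute at most $p\lambda_p=O(p^{1-2b})$. ∎

The last lemma controls the data-driven sieve.

**Lemma 4.** *Let $\mu$ be Gaussian and satisfy (7). There are $C,c>0$ such that, with probability $1-O(n^{-c})$,*
$$\operatorname{rad}(\mathcal F_{n,\hat\imath},\mu)\le C(\log n)^{-b-1/2}.$$

**Proof of Lemma 4.** Two Gaussian laws $\nu,\nu'$ can be coupled as $X=m+\Gamma^{1/2}\xi$ and $X'=m'+\Gamma'^{1/2}\xi$, with the same white noise $\xi$. Then $X-X'$ is Gaussian and $\mathbb E\|X-X'\|^2=\mathcal W^2(\nu,\nu')$. The norm of a Gaussian vector has sub-Gaussian tails at the scale of its root mean square [6]. Hence, for $\nu\ne\nu'$ and a universal constant $C$,
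$$\mathbb E\,\Psi\big(\|X-X'\|/(C\,\mathcal W(\nu,\nu'))\big)\le1.$$
Now $g-f$ is 2-Lipschitz for $f,g\in\mathcal L$, and $\Psi(z)\le\Psi(|z|)$. By subadditivity of the gauge, every sieve satisfies
$$|\operatorname{rad}(\mathcal F,\nu)-\operatorname{rad}(\mathcal F,\nu')|\le2C\,\mathcal W(\nu,\nu'). \tag{10}$$

Take $R=c'(\log n)^{2b+1}$ in Lemma 3(i), with $c'$ so small that $D\le n^\eta$. For $n$ large, Proposition 1 provides a sieve with $\log|\mathcal F|\le n^{2\eta}$ and radius $O((\log n)^{-b-1/2})$ for $\mu$. Applying (10) twice,
$$\operatorname{rad}(\mathcal F_{n,\hat\imath},\mu)\le C\{(\log n)^{-b-1/2}+1/n+\mathcal W(\hat\mu,\mu)\}.$$

It remains to bound $\mathcal W(\hat\mu,\mu)$. Let $\Delta=\hat\Gamma-\Gamma$. The Powers–Størmer inequality [22] states that $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_{HS}^2\le\|\Delta\|_{\rm tr}$. Let $P$ be the projection on $e_1,\dots,e_p$ and $Q=I-P$. From $\Delta=P\Delta+Q\Delta P+Q\Delta Q$, we deduce
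$$\mathbb E\|\Delta\|_{\rm tr}\le2\sqrt p\;\mathbb E\|\Delta\|_{HS}+2\operatorname{tr}(Q\Gamma Q)\le C\big(\sqrt{p/n}+p^{1-2b}\big).$$
Choose $p=\lfloor\sqrt n\rfloor$, and note that $\mathbb E\|\hat m-m\|^2=\operatorname{tr}(\Gamma)/N$. Then $\mathbb E\,\mathcal W^2(\hat\mu,\mu)$ is bounded by a negative power of $n$, and Markov's inequality concludes the proof. ∎

### 4.2 Proofs of main results

**Proof of Theorem 1.** Put $w_{n,j}=y_n\log(1+v_j/y_n)$, so that $w_n=v+O(1/y_n)$. By Lemma 1, $\hat u_j=u_n+v_j+\Lambda_n\xi_{n,j}$ with $\xi_n=O_{\mathbb P}(1)$, and $|u_n/y_n-1|\le\omega_n/y_n=o(\Lambda_n)$. Therefore
$$y_n\log(\hat u_j/u_n)=w_{n,j}+\Lambda_n\xi_{n,j}+o_{\mathbb P}(\Lambda_n).$$

By (C.2) and continuity, $\varepsilon(\cdot|x)$ eventually has a constant sign. Regular variation holds locally uniformly ([4], Theorem 1.5.2). Thus, uniformly for $u$ between $u_n$ and $\hat u_j$,
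$$s(u|x)=s(y_n|x)+o_{\mathbb P}(|\varepsilon(y_n|x)|)=s(y_n|x)+o_{\mathbb P}(\Lambda_n).$$
With probability tending to one, $\log\hat q_n(\tau_j\alpha_n|x)=G(\hat u_j|x)$. It follows from (2) that
$$y_n\{\log\hat q_n(\tau_j\alpha_n|x)-G(u_n|x)\}=s(y_n|x)\{w_{n,j}+\Lambda_n\xi_{n,j}+o_{\mathbb P}(\Lambda_n)\}.$$

By (C.1), the term $G(u_n|x)$ disappears from (3), and the denominator of (3) equals $\phi(w_n)/y_n$. Consequently,
$$\hat\theta_n(x)=s(y_n|x)\,\frac{\phi(w_n+\Lambda_n\xi_n+o_{\mathbb P}(\Lambda_n))}{\phi(w_n)}=s(y_n|x)+\theta(x)\Lambda_n\frac{\nabla\phi(v)^t\xi_n}{\phi(v)}+o_{\mathbb P}(\Lambda_n).$$
Lemma 1 gives the result. ∎

**Proof of Corollary 1.** It suffices to check (C.3). Note that $h_n\log y_n\to0$. Let $x'\in B(x,h_n)$. By (C.4), for $n$ large,
$$|G(u|x')-G(u|x)|\le Lh_n(1+\log u)\quad(u\ge1),$$
and $s(\cdot|x')\ge\theta(x)/2$ on $[y_n/4,4y_n]$.

For $u\in[y_n/2,2y_n]$, the number $\tilde u=u+r(u,x')$ solves $G(\tilde u|x')=G(u|x)$. Hence $|\log(\tilde u/u)|\le Ch_n\log y_n$, and one can take $\omega_n=Cy_nh_n\log y_n$. Then $\omega_n=o(y_n)$, so that $u/y_n$ and $\tilde u/y_n$ tend to $1$ uniformly for $u\in I_n$. Differentiating and using (C.2) and (C.4),
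$$\frac{\partial r}{\partial u}(u,x')=\frac{\tilde u}{u}\,\frac{s(u|x)}{s(\tilde u|x')}-1=O(h_n\log y_n)+o(|\varepsilon(y_n|x)|),$$
uniformly on $I_n\times B(x,h_n)$. Thus (C.3) holds with $\omega'_n$ of this order. ∎

**Proof of Theorem 2.** Write $g_j=G(t_j|\cdot)$. By (C.5), $g_j\in M_n\mathcal L$. For a function $f$, let
$$\mathcal R_j(f)=\int\mathcal E_{t_j}(f(x)-g_j(x)|x)\,d\mu(x).$$

*Step 1: the pilot estimators.* Choose $f_j\in M_n\mathcal F$ with $[g_j-f_j]_\mu\le M_n\delta$. For $n$ large, $Mt_jM_n\delta\le1$. Since $\Psi(\lambda z)\le\lambda^2\Psi(z)$ for $\lambda\in[0,1]$, Lemma 2(i) gives
$$\mathcal R_j(f_j)\le Mt_jM_n^2\delta^2.$$

For $f\in M_n\mathcal F$, consider the loss difference
$$Z_f=\beta_j(f-g_j)(X)+(W-f(X))_+-(W-g_j(X))_+.$$
It satisfies $\mathbb EZ_f=\beta_j\mathcal R_j(f)$ and $|Z_f|\le2M_n$. Its negative part is at most $2M_n(\beta_j+\mathbb I\{W>g_j(X)\})$, whose mean is $4M_n\beta_j$. Hence
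$$\mathbb EZ_f^2\le2M_n\mathbb E|Z_f|\le2M_n\beta_j\{\mathcal R_j(f)+8M_n\}.$$

Apply Bernstein's inequality with $\tau=\log(2n|\mathcal F|)$, and note that $\tau/(N\beta_j)\le Cn^{-\eta}$. With probability at least $1-2/n$, for $j=1,2$ and all $f\in M_n\mathcal F$,
$$|\mathbb P_1Z_f/\beta_j-\mathcal R_j(f)|\le\tfrac12\mathcal R_j(f)+CM_nn^{-\eta/2}.$$
We work on this event. Its complement contributes $O(1/n)$ to the risk, since $\hat\theta_n^\star$ and $\theta_n$ are bounded by $M$.

As $\hat g_j$ minimizes $\mathbb P_1Z_f$, the two bounds on $\delta$ give
$$\mathcal R_j(\hat g_j)\le3\mathcal R_j(f_j)+CM_nn^{-\eta/2}\le Ct_jM_n^2\delta^2\le C\delta. \tag{11}$$
By Lemma 2(i) and the Cauchy–Schwarz inequality,
$$\|\hat g_j-g_j\|_1\le C\big\{(\mathcal R_j(\hat g_j)/t_j)^{1/2}+\mathcal R_j(\hat g_j)\big\}\le CM_n\delta.$$
Together with (5) and $\theta\in[0,M]$, this yields
$$\|\tilde\theta-\theta\|_1\le a(t_1)+CM_n\delta. \tag{12}$$

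*Step 2: the pseudo-response.* From now on, expectations are conditional on block 1. With $z=\hat g_j(x)-g_j(x)$,
$$\mathbb E(U_j|X=x)-g_j(x)=z+\tilde\theta(x)\{S_{t_j}(z|x)-1\}/t_j.$$
Let $\bar U(x)=\mathbb E(U|X=x)$. Lemma 2(iii), (11), (12) and the regular variation of $a$ imply
$$\|\bar U-\theta_n\|_1\le C\{\delta+a(\log n)/\log n\}. \tag{13}$$
Besides, Lemma 2(ii) and (11) give $\mathbb P(W>\hat g_j(X))\le Ct_j\beta_j$. Hence $|U|\le C/\beta_2$ and $\mathbb EU^2\le C/\beta_2$.

*Step 3: selection.* Let $\Xi$ be the maximum of $|(\mathbb P_2-\mathbb E)\{\sigma(X)(U-f(X))\}|$ over $f\in M\mathcal F$ and over the sign functions $\sigma$ appearing in $T$. There are at most $|\mathcal F|^3$ terms, so Bernstein's inequality gives $\mathbb E\,\Xi\le Cn^{-\eta/2}\le C\delta$.

By (5), there is $f^*\in M\mathcal F$ with $\|f^*-\theta_n\|_1\le M\delta$. Using the sign function of $\hat\theta_n^\star-f^*$,
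$$\|\hat\theta_n^\star-f^*\|_1\le T(\hat\theta_n^\star)+T(f^*)+2\,\Xi\le2T(f^*)+2\,\Xi\le2\|\bar U-f^*\|_1+4\,\Xi.$$
Thus $\|\hat\theta_n^\star-\theta_n\|_1\le3M\delta+2\|\bar U-\theta_n\|_1+4\,\Xi$, and (13) completes the proof. ∎

**Proof of Proposition 1.** The argument is an iterated truncation, in the spirit of the John–Nirenberg inequality. To each $g\in\mathcal L$ we attach bounded 1-Lipschitz functions $u_0,u_1,\dots$, all at least $-1$, such that
$$\mu(g>u_k)\le4^{-k}. \tag{14}$$
We start with $u_0=-1$. Given $k$ and $u_k$, consider the class
$$\mathcal C=\{g'\vee u_k:\ g'\in\mathcal L,\ \mu(g'>u_k)\le4^{-k}\}.$$
For each of its members, $w=g'\vee u_k-u_k$ is 2-Lipschitz, takes its values in $[0,2]$, and is nonzero on a set of measure at most $4^{-k}$. Therefore $\|w\|_2\le2\cdot2^{-k}$ and, by (6), $\operatorname{dist}(w,V)\le2\delta2^{-k}$.

If two members of $\mathcal C$ are more than $5\delta2^{-k}$ apart in $L^2(\mu)$, the projections on $V$ of the associated functions $w$ are more than $\delta2^{-k}$ apart. By the volume bound, a maximal subset of $\mathcal C$ with this separation has at most $(1+4/\delta)^D\le(5/\delta)^D$ elements. Fix such a subset, depending only on $(k,u_k)$.

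Choose $\psi_k$ in this subset such that $\epsilon_k=\psi_k-g\vee u_k$ satisfies $\|\epsilon_k\|_2\le5\delta2^{-k}$, and set $u_{k+1}=\psi_k+10\delta$. By Chebyshev's inequality,
$$\mu(g>u_{k+1})\le\mu(|\epsilon_k|>10\delta)\le4^{-k-1},$$
which is (14) at rank $k+1$.

Since $u_{k+1}-g=(u_k-g)_++\epsilon_k+10\delta$ and $u_0\le g$, an induction gives
$$u_k-10k\delta\le g+A,\qquad\text{where } A=\sum_i|\epsilon_i|,\quad\|A\|_2\le10\delta.$$
Let $\bar k=\lceil1/(5\delta)\rceil\le1/\delta$ and
$$f=\min\Big\{1,\ \max_{0\le k\le\bar k}(u_k-10k\delta)\Big\}\in\mathcal L.$$
As $g$ varies, $f$ ranges over a set $\mathcal F$ of at most $(5/\delta)^{D\bar k}$ functions.

On the one hand, $(f-g)_+\le A$. On the other hand, suppose that $g-f>10k\delta$ at some point, with $k\le\bar k$. There $f<1$, so $f\ge u_k-10k\delta$, and hence $g>u_k$. By (14), $\mu(g-f>10k\delta)\le4^{-k}$. This remains true for $k>\bar k$, because $g-f\le2$. Finally,
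$$\int\Psi\Big(\frac{g-f}{100\delta}\Big)d\mu\le\frac1{100}+\sum_{k\ge0}4^{-k}\,\Psi\Big(\frac{k+1}{10}\Big)<1.\qquad∎$$

**Proof of Theorem 3.** *Upper bound.* Apply Theorem 2 conditionally on block 0, on the event of Lemma 4, with $\delta=C(\log n)^{-b-1/2}$. This value is admissible for $n$ large because $b>1/2$. The complementary event contributes $O(n^{-c})$. Hence
$$\sup_{\mathcal P_\mu}\mathbb E\|\hat\theta_n^\star-\theta_n\|_1\le C\pi_n,\qquad \pi_n:=(\log n)^{-b-1/2}+\frac{a(\log n)}{\log n}. \tag{15}$$
Part (i) follows from (5) and $a(t_1)\sim(1-4\eta)^\rho a(\log n)$. Since $\eta$ is arbitrary, the upper bounds in (ii) follow as well.

For the lower bounds, let $\zeta_1,\dots,\zeta_n$ be independent standard exponential variables, independent of the $X_i$. All the laws below have $c(\cdot)=1$ and are realized as $Y_i=\exp G(\zeta_i|X_i)$, with $s(u|x)=s(1|x)$ for $u<1$.

*Lower bound due to the tail.* We use a two-point argument, in the manner of [17]. Let $u_*=\log n+\log\log n$ and
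$$\theta_\pm=1\pm a(u_*),\qquad\varepsilon_\pm(u)=\mp a(u\vee u_*).$$
Both laws belong to $\mathcal P_\mu$ for $n$ large, and both have $s(u|x)=1$ for $u\le u_*$. The two samples therefore coincide unless $\max_i\zeta_i>u_*$, an event of probability at most $1/\log n$. Consequently, $R_n$ and $R_n(x)$ are at least
$$(1-1/\log n)\,a(u_*)\sim a(\log n).$$

*Pointwise lower bound due to the covariate.* Let $p=\lceil2\log n\rceil$ and $h=\sqrt{p\lambda_p}/5\asymp(\log n)^{1/2-b}$. Take $\varepsilon=0$, and compare $\theta\equiv1$ with $\theta=1+(h-\|\cdot-x\|)_+$. Both laws are in $\mathcal P_\mu$ for $n$ large. By Lemma 3(ii), the samples coincide with probability at least $1-1/n$. Thus $R_n(x)\ge(1-1/n)h/2$, which completes the proof of (iii).

*Integrated lower bound due to the covariate.* The prior below is inspired by the random ball partitions of [8]. A lower bound for noiseless regression, based on a different construction, is given in [20].

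Keep the same $p$ and put $\varrho=\sqrt p/10$. Let $\Pi$ be a homogeneous Poisson process on $\mathbb R^p$ with one point on average in a ball of radius $\varrho$. Take $\varepsilon=0$ and
$$\theta_\Pi(x)=1+\sqrt{\lambda_p}\,\min\Big\{\varrho/p,\ \big(\varrho-\operatorname{dist}(\xi^{(p)}(x),\Pi)\big)_+\Big\}.$$
By (9), $\theta_\Pi$ is 1-Lipschitz. It takes its values in $[1,2]$ for $n$ large, so the associated law is in $\mathcal P_\mu$.

For a given $x$, the value $\theta_\Pi(x)$ depends only on the points of $\Pi$ within distance $\varrho$ of $\xi^{(p)}(x)$. It equals $1$ with probability $e^{-1}>1/5$. It equals $1+\sqrt{\lambda_p/p}/10$ with probability
$$1-\exp\{-(1-1/p)^p\}\ge1-e^{-1/4}>1/5.$$

Let $X_0\sim\mu$ be independent of all the other variables. By Lemma 3(ii), with probability at least $1-1/n$, one has $|\xi^{(p)}(X_i)-\xi^{(p)}(X_0)|>2\varrho$ for all $i=1,\dots,n$. On this event, and conditionally on $X_0,\dots,X_n$, the variable $\theta_\Pi(X_0)$ is independent of $Y_1,\dots,Y_n$. Every estimator thus satisfies
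$$\sup_{\mathcal P_\mu}\mathbb E\|\hat\theta-\theta\|_1\ge\mathbb E|\hat\theta(X_0)-\theta_\Pi(X_0)|\ge\Big(1-\frac1n\Big)\frac{\sqrt{\lambda_p/p}}{50}\asymp(\log n)^{-b-1/2}.$$
Together with the tail lower bound, this completes the proof of (ii). ∎

**Proof of Corollary 2.** By (15), the series
$$\sum_ii^{-2}\,\pi_{n_i}^{-1}\,|\hat\theta_{n_i}^\star(x)-\theta_{n_i}(x)|$$
has a finite integral with respect to $\mathbb P\otimes\mu$. By Fubini's theorem, for $\mu$-almost every $x$, almost surely,
$$\hat\theta_{n_i}^\star(x)-\theta_{n_i}(x)=o(i^2\pi_{n_i}).$$
For $n_i\le n<n_{i+1}$, one has $\log n_i\asymp\log n$ and $i\asymp\log\log n$. The result follows from (5) and the regular variation of $a$. ∎
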